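# Beyond Common Causes: Identifying the Direction of a Concept Hierarchy via Causal Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept hierarchy can be read in two directions. Concepts may be common causes of their parts, or they may be effects of their parts on which the data were selected. Kong et al. (2025) adopt the second reading and argue informally that causal minimality favors it. We prove such a statement for hierarchies of any depth, with arbitrary nonlinear and stochastic mechanisms above a linear lowest layer.

Suppose that every nonzero linear combination of the lowest concepts involves at least three parts. Then, apart from a Gaussian exception, a top-down hierarchy can reproduce the selected distribution only by spending one latent variable on every part that affects selection. A single selection variable over $n$ parts therefore costs $n$ confounders. The threshold three and the bound $n$ are both optimal, and all narrower top-down models stay a fixed distance from the truth.

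Under a stronger connectivity condition, and with selection probabilities bounded below, the true selection model is the unique minimal model among all those that combine confounding and selection. The results use one observational distribution and need no parametric family or genericity assumption.

## 1 Introduction

Interpreting a generative model through a graph of concepts requires a decision about what the edges mean. In classical latent hierarchies, an object generates its parts. Kong et al. (2025) reverse the arrows: the parts determine the object, and they look coordinated because only coherent configurations enter the data. Their reason is minimality, since a top-down account of the same dependence seems to need a much larger graph.

Their identification theory starts from this choice and does not compare the two readings. Standard tools cannot make the comparison. A hidden common cause and a selected common effect leave the same conditional independences among the parts. They can also leave the same covariance ranks (Dai et al., 2025).

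We therefore ask two questions. *Does the observed distribution determine the direction of a hierarchy?* If it does, *how much larger must a model with the wrong direction be?*

Theorem 4.3 answers both. It gives a necessary and sufficient condition on the lowest layer under which, outside a Gaussian exception, a top-down model achieves no compression at all. The competing model may have any noise laws, any depth, and arbitrary edges among its latent variables. Theorem 4.4 shows that minimality recovers the true selection model even when competitors may use both confounding and selection. Theorem 4.5 treats linear competitors of unlimited width.

The main proof studies the optimal denoiser. A narrow top-down model forces a linear relation among the denoised parts. Selection forces each denoised part to depend only on its own value and on the concepts. We show that these two requirements are incompatible outside the Gaussian case.

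## 2 Related Work

**Hierarchical models.** Identification results for top-down hierarchies cover linear mechanisms (Anandkumar et al., 2013; Xie et al., 2022; Huang et al., 2022) and nonlinear ones (Kong et al., 2023). Dai et al. (2026) characterize equivalence among linear non-Gaussian models with arbitrary latent structure. Kong et al. (2025, 2026) study selection hierarchies. Each of these works compares models within one reading.

**Selection versus confounding.** The closest work is Dai et al. (2025), who derive rank constraints for linear Gaussian models under selection on linear combinations. In their inverse Tetrad example, four independent Gaussians are truncated on a weighted sum, and the resulting ranks are those of a one-factor model. Theorem 4.3 shows that reproducing this distribution takes four latent variables.

Other approaches use a temporal order (Zheng et al., 2024), bivariate functional models (Zhang et al., 2016), or mechanism shifts across environments (Nanavati et al., 2026). Teh et al. (2003) contrast overcomplete energy-based and generative models. We know of no earlier result that separates arbitrary multivariate selection functions from arbitrary latent distributions.

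**Characterization theory.** We borrow three classical ideas. The first is that a posterior mean under additive noise is determined by the noisy density (Robbins, 1956; Raphan and Simoncelli, 2011). The second is the elimination of ridge functions by differentiation, as in the Darmois–Skitovich theorem. The third is the translation of regression identities into equations for characteristic functions. Kagan et al. (1973) cover the last two.

## 3 Concept Hierarchies as Selection and Top-Down Models

**Notations.** The observed parts, such as pixels or low-level features, are $X=(X_1,\dots,X_n)$. The coordinate vectors are $e_i$, and $x_{-i}$ is $x$ without its $i$-th entry. A vector or subspace *involves* part $i$ if its $i$-th coordinate is not identically zero.

**Selection hierarchies.** Before selection, the parts are independent with densities $f_1,\dots,f_n$. The lowest concepts are $d$ linear read-outs $AX$, where $A\in\mathbb R^{d\times n}$ has no zero row. Higher concepts are computed from these by arbitrary mechanisms, possibly with fresh noise.

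A sample is kept when the concepts satisfy an event of positive probability, such as matching a text prompt. Let $s(x)\in[0,1]$ be the probability that $x$ is kept. The observed density is

$$
p(x)\ \propto\ s(x)\prod_{i=1}^n f_i(x_i),\qquad s\text{ a Borel function of }Ax. \tag{1}
$$

Let $R$ be the row space of $A$ and let $N=R^\perp$. Then $s(x+v)=s(x)$ for all $v\in N$. Part $i$ is *relevant* if $s$ is not almost everywhere equal to a function of $x_{-i}$. We write $J$ for the set of relevant parts. A part is *pure* if exactly one read-out involves it, and *hybrid* if several do.

**Top-down hierarchies.** A top-down hierarchy of *width* $m$ generates

$$
X=U+E,\qquad U=BZ+b,\qquad Z\in\mathbb R^m, \tag{2}
$$

where $Z,E_1,\dots,E_n$ are independent. Their laws are unrestricted, and $E_i$ may be constant. Since the joint law of $Z$ is arbitrary, (2) allows any number of higher levels and any edges among latent variables. It also includes every neural decoder whose last hidden layer has $m$ units and feeds a linear output with independent additive noise.

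**Mixed models.** A mixed model draws from (2) and keeps the sample with probability $\hat s(x)$, a function of $\hat d$ linear read-outs $\hat Ax$. Its *size* is $m+\hat d$, the number of latent variables adjacent to the parts.

## 4 Identifiable Direction under Causal Minimality

**Definition 4.1 (Confounding Width).** The confounding width of a distribution is the least $m$ for which it has a representation (2).

The width of (1) is at most $|J|$, because $Z$ can be a copy of the relevant parts. The question is whether any smaller model exists.

**Condition 4.2 (Direction Identification Conditions).**

i. **Regularity:** Each $f_i$ is continuous and strictly positive, with finite variance.

ii. **Three-Part Connectivity:** Every nonzero vector in $R$ involves at least three parts.

iii. **Non-Gaussianity:** There is no vector $w\ne0$, involving only parts whose $f_i$ is Gaussian, along which $s$ is a Gaussian bump. By this we mean that $s(x+tw)=s(x)e^{-t\ell(x)-\kappa t^2/2}$ for every $t$ and almost every $x$, with $\ell$ affine and $\kappa>0$.

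**Interpreting Condition 4.2.** All three items concern the true model only.

Item ii is graphical. For almost every choice of weights, it holds exactly when every set of $t\ge1$ read-outs involves at least $t+2$ parts (Lemma A.4). It holds for all weights when each read-out has three pure parts.

Item iii holds for every $s$ if no part is Gaussian. It holds for all part densities if $s$ is an indicator, a product of logistic functions, or bounded below.

**Theorem 4.3 (Direction Identification).** *Assume the process (1).*

*(a) Under Condition 4.2, every representation (2) of $p$ has $e_i$ in the column space of $B$ for every relevant part $i$. Hence the confounding width of $p$ is exactly $|J|$.*

*(b) Under Condition 4.2, there is $\delta>0$ such that every distribution of width less than $|J|$ differs from $p$ by at least $\delta$ on some half-space.*

*(c) If $R$ violates item ii, there are $f_1,\dots,f_n$ and $s$ satisfying items i and iii for which the width is less than $|J|$.*

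**Proof sketch for Theorem 4.3.** Suppose that $\xi\cdot U$ is constant and $\xi_i\neq0$.

1. The denoiser $\mathbb E[U_j\mid X]$ is determined by the shape of $p$ along the $j$-th axis. Under (1), it therefore depends only on $X_j$ and $AX$.
2. On each fiber of $A$, the sum $\sum_j\xi_j\mathbb E[U_j\mid X]$ is a constant sum of ridge functions. Item ii makes their directions distinct, so each is a polynomial.
3. A moment inequality reduces the degree to one.
4. If $s$ has arbitrarily low nonzero frequencies along axis $i$, then $E_i$ is constant or both $E_i$ and $f_i$ are Gaussian. Otherwise a convexity argument shows that $E_i$ is constant or part $i$ is irrelevant.

Item iii excludes the remaining Gaussian case. The full proof is in Appendix A.1.

The next theorem lets the competitor use selection as well.

**Theorem 4.4 (Identification by Minimality).** *Assume (1) and Condition 4.2-i, with no $f_i$ Gaussian and $\inf s>0$. Assume also that:*

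- *$A$ has rank $d$, and $s$ is not almost everywhere invariant along any direction outside $N$;*
- *every subspace of $R$ of dimension $t\ge1$ involves more than $4t$ parts.*

*Suppose that a mixed model with $\inf\hat s>0$ generates $p$ and has size $m+\hat d\le d$. Then $m=0$, the row space of $\hat A$ is $R$, and $\hat s$ is almost everywhere a constant multiple of $s$. The two models have the same distribution before selection.*

*Suppose further that each true read-out has more pure parts than any true read-out has hybrid parts, and that $\hat A$ has no more nonzero entries than $A$. Then $\hat A$ equals $A$ up to permuting and scaling rows.*

The subspace condition holds whenever each read-out has five pure parts.

A top-down model can escape Theorem 4.3 by becoming as wide as the data, or by adding edges between parts. For Laplace-like parts, neither helps a linear model.

**Theorem 4.5 (Linear Models of Unlimited Width).** *Assume (1) with $J\ne\emptyset$. Suppose that each $-\log f_i$ is convex and Lipschitz, and that every nonzero vector in $R$ involves at least four parts. Then $p$ is not the density of any finite sum $\sum_k b_kS_k$ with $b_k\in\mathbb R^n$ and independent real variables $S_k$.*

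Every uniquely solvable linear structural equation model with independent errors has this form, whatever its latent variables, edges and cycles.

**Implications for concept discovery.** Under these conditions, choosing the wrong direction replaces $d$ read-outs by $|J|$ latent variables that span the relevant coordinate axes. Minimality detects the error. Theorem 4.4 also recovers the lowest concepts component-wise from $p$ alone, without varying the text.

The direction is testable. By the Vapnik–Chervonenkis inequality, $K$ samples estimate all half-space probabilities within $\epsilon_K=C\sqrt{(n+\log(1/\alpha))/K}$, with probability at least $1-\alpha$. Reject "width at most $m$" when no such model fits within $\epsilon_K$. This test has level $\alpha$ over the whole nonparametric class. For $m<|J|$, Theorem 4.3(b) gives power at least $1-\alpha$ once $2\epsilon_K<\delta$.

## 5 Examples

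The following examples show what happens when hypotheses are removed.

**Two parts.** An elementary instance of the star–triangle relation (see Bazhanov et al., 2007) is

$$
\int_{\mathbb R}\operatorname{sech}(z)\operatorname{sech}(x_1-z)\operatorname{sech}(x_2-z)\,dz
=\frac\pi2\operatorname{sech}\frac{x_1}2\,\operatorname{sech}\frac{x_2}2\,\oper{sech}\frac{x_1-x_2}2. \tag{3}
$$

To check it, substitute $r=e^z$ and $(a_1,a_2,a_3)=(e^{x_1},e^{x_2},1)$ in the partial-fraction identity

$$
\int_0^\infty\frac{r^2\,dr}{\prod_{k}(r^2+a_k^2)}=\frac{\pi}{2\prod_{j<k}(a_j+a_k)}.
$$

Up to normalization, the left side of (3) is a top-down model of width one. The right side selects two independent non-Gaussian parts on their difference.

**Gaussian selection of a Gaussian part.** Let $f_n$ be Gaussian and let $s(x)=e^{-(x_1+\dots+x_n)^2}$. Given the other parts, $X_n$ is Gaussian with affine mean and constant variance. Hence $X=U+E_ne_n$ with $U$ in a hyperplane, and the width is less than $n$.

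**Discrete parts.** Take Poisson(1) parts and $s=z2^{-z}$, where $z=\sum_ix_i$. The selected law is that of a uniformly random coordinate vector plus independent Poisson(1/2) noise. Its width is at most $n-1$.

**Nonlinear read-outs.** Let $f$ be the logistic density and let $\phi(t)=\log(f(t-1)/f(t))$, which is bounded. A top-down model with one fair binary latent variable has density

$$
\tfrac12\prod_if(x_i)+\tfrac12\prod_if(x_i-1)=\tfrac12\Big(1+e^{\sum_i\phi(x_i)}\Big)\prod_if(x_i).
$$

This is also selection on the single nonlinear read-out $\sum_i\phi(x_i)$. Some restriction on the lowest layer is therefore unavoidable.

## 6 Conclusion

Above a linear lowest layer, the direction of a concept hierarchy can be decided from observational data. Three-part connectivity is the exact structural requirement for the maximal separation from top-down models.

**Limitations:** We assume that the parts are observed and independent before selection. We do not treat the unknown nonlinear observation map of Kong et al. (2025), and we do not identify individual concepts above the lowest level. The gap $\delta$ is not quantitative, and we give no efficient algorithm for the test. We do not claim that the constant four is optimal in Theorem 4.4 or Theorem 4.5.

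## References

- A. Anandkumar, D. Hsu, A. Javanmard, S. Kakade. Learning linear Bayesian networks with latent variables. ICML, 2013.
- V. Bazhanov, V. Mangazeev, S. Sergeev. Faddeev–Volkov solution of the Yang–Baxter equation and discrete conformal symmetry. arXiv:hep-th/0703041, 2007.
- H. Dai, Y. Qiu, I. Ng, X. Dong, P. Spirtes, K. Zhang. Latent variable causal discovery under selection bias. ICML, 2025.
- H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780, 2026.
- B. Huang, C. Low, F. Xie, C. Glymour, K. Zhang. Latent hierarchical causal structure discovery with rank constraints. NeurIPS, 2022.
- A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi, K. Zhang. Identification of nonlinear latent hierarchical models. NeurIPS, 2023.
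- L. Kong, S. Xie, G. Chen, Y. Sun, X. Song, E. Xing, K. Zhang. Beyond the black box: Identifiable interpretation and control in generative models via causal minimality. arXiv:2512.10720, 2025.
- L. Kong et al. From reasoning traces to reusable modules. arXiv:2606.18089, 2026.
- P. Nanavati, J. Vreeken, D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.
- K. R. Parthasarathy. *Probability Measures on Metric Spaces*. Academic Press, 1967.
- M. Raphan, E. Simoncelli. Least squares estimation without priors or supervision. *Neural Computation*, 2011.
- H. Robbins. An empirical Bayes approach to statistics. Third Berkeley Symposium, 1956.
- W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.
- Y. W. Teh, M. Welling, S. Osindero, G. Hinton. Energy-based models for sparse overcomplete representations. *JMLR*, 2003.
- F. Xie, B. Huang, Z. Chen, Y. He, Z. Geng, K. Zhang. Identification of linear non-Gaussian latent hierarchical structure. ICML, 2022.
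- K. Zhang, J. Zhang, B. Huang, B. Schölkopf, C. Glymour. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. UAI, 2016.
- Y. Zheng, Z. Tang, Y. Qiu, B. Schölkopf, K. Zhang. Detecting and identifying selection structure in sequential data. ICML, 2024.

# Appendix

## A Proofs

For $k\in L^1(\mathbb R)$ and bounded $h$, write

$$
(k\star h)(c)=\int k(t)h(t+c)\,dt,\qquad \widehat k(\omega)=\int e^{\mathrm i\omega t}k(t)\,dt.
$$

Then $k\star(k'\star h)=(k*k')\star h$. For a bounded real function $h$, its *spectrum* $\Sigma(h)$ is the support of its distributional Fourier transform. We use four standard facts.

- **(F1)** If $k\star h=0$, then $\widehat k=0$ on $\Sigma(h)$ (Wiener; Rudin, 1991, Theorem 9.3).
- **(F2)** A bounded function on $\mathbb R^n$ is almost everywhere invariant along $\mathbb Rv$ exactly when its spectrum lies in $v^\perp$.
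- **(F3)** If sums of two independent random vectors form a tight sequence, then each sequence of summands is tight after suitable translations (Parthasarathy, 1967, Theorem III.2.2).
- **(F4)** If $S_k$ are finitely many independent variables and $\sum a_kS_k$ is independent of $\sum a'_kS_k$, then $S_k$ is Gaussian or constant whenever $a_ka'_k\ne0$ (Darmois–Skitovich; Kagan et al., 1973, Chapter 3).

For a law $g$ with finite mean, put $\dot g(de)=e\,g(de)$. The total mass of a positive measure $\nu$ is $|\nu|$.

### A.1 Proof for Theorem 4.3

Assume Condition 4.2-i, and let (2) represent $p$. Since $s\le1$, $X$ has finite variance, and so do its independent summands. We absorb the means of the $E_j$ into $U$. Let $g_j$ be the law of $E_j$, and define

$$
G_j(x)=s(x)\,\mathbb E[E_j\mid X=x],
$$

with $G_j=0$ where $s=0$.

**Lemma A.1 (Locality of Denoising).** *For almost every $x_{-j}$, there is a positive measure $\nu$ with $|\nu|\le1$ such that*

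$$
g_j*\nu=f_j(t)\,s(t,x_{-j})\,dt,\qquad \dot g_j*\nu=f_j(t)\,G_j(t,x_{-j})\,dt. \tag{4}
$$

*For every $T$, the integral $\int_{-T}^T|G_j(t,x_{-j})|\,dt$ is essentially bounded in $x_{-j}$. If $v\in N$ and $v_j=0$, then $G_j(x+v)=G_j(x)$ almost everywhere.*

*Proof.* Let $\nu$ be the conditional law of $U_j$ given $X_{-j}=x_{-j}$, scaled to have mass $\int f_j(t)s(t,x_{-j})\,dt$. Since $E_j$ is independent of $(U_j,X_{-j})$, both identities in (4) hold.

The second identity gives $\int f_j|G_j|\,dt\le\mathbb E|E_j|$. The stated bound follows because $f_j$ is locally bounded below.

For the invariance, we first show that $g_j*\nu$ determines $\dot g_j*\nu$. Suppose that $g_j*\nu=g_j*\nu'$. On the open set where $\widehat\nu\ne\widehat{\nu'}$, the function $\widehat g_j$ vanishes, and hence so does its derivative. Thus $\dot g_j*\nu=\dot g_j*\nu'$.

Now $s(t,x_{-j}+v_{-j})=s(t,x_{-j})$. The first measure in (4) is therefore unchanged by this translation, and so is the second. ∎

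**Lemma A.2 (One-Dimensional Rigidity).** *Let $f$ be a continuous positive density with finite variance, and let $g$ be a centered law that is not a point mass. Let $\sigma:\mathbb R\to[0,1]$ be continuous and nonconstant. Let $\Gamma(t,y)=\sum_{k=0}^{r}t^k\gamma_k(y)$, with each $\gamma_k$ bounded and continuous. Suppose that for every $c\in\mathbb R$ there is a finite positive measure $\nu_c$ with*

$$
g*\nu_c=f(t)\,\sigma(t+c)\,dt,\qquad \dot g*\nu_c=f(t)\,\Gamma(t,t+c)\,dt, \tag{5}
$$

*and that*

$$
\sup_t|\Gamma(t,t)-t\sigma(t)|<\infty. \tag{6}
$$

*Then $f$ and $g$ are Gaussian, and $\operatorname{Var}g<\operatorname{Var}f$.*

*Proof.*

**Step 1: the degree in $t$ is at most one.** Put $M_q=\int(1+|t|)^qf(t)\,dt$ for $q\ge2$. In this step, constants do not depend on $q$.

Some $\nu_c$ gives positive mass to a bounded interval. Since $g*\nu_c\le f(t)\,dt$, it follows that $\int|e|^q\,g(de)\le C^qM_q$. In particular, $g$ has finite variance.

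By (5), $\Gamma(t,t+c)/\sigma(t+c)$ is the conditional mean of $e$ given $u+e=t$ under $\nu_c(du)\,g(de)$. Also, $\Gamma(t,t+c)$ vanishes almost everywhere on the set where $\sigma(t+c)=0$. Jensen's inequality, $\sigma\le1$ and $|\nu_c|\le1$ give

$$
\int f(t)\,|\Gamma(t,t+c)|^q\,dt\le C^qM_q\qquad\text{for all }c. \tag{7}
$$

Suppose that the top coefficient $\gamma_r$ is not identically zero and $r\ge2$. Choose a bounded interval $I$ on which $|\gamma_r|$ is bounded below. There are $\epsilon,T>0$ such that

$$
|\Gamma(t,y)|\ge\epsilon(1+|t|)^2\qquad\text{for }y\in I,\ |t|\ge T.
$$

By varying $c$ in (7), every translate $I'$ of $I$ satisfies $\int_{I'}(1+|t|)^{2q}f\le C^qM_q$, after enlarging $C$. Partition the line into such translates. The function $(1+|t|)^{-3/2}$ has summable suprema over them, so

$$
M_{5q/4}\le M_{2q-3/2}\le C^qM_q.
$$

With $L_q=M_q^{1/q}$, this reads $L_{5q/4}\le(CL_q)^{4/5}$. Iterating from $q=2$ shows that the $L_q$ are bounded. Then $f$ has bounded support, a contradiction. Hence

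$$
\Gamma(t,y)=t\gamma_1(y)+\gamma_0(y).
$$

**Step 2: an equation at each low frequency of $\sigma$.** Let $\varphi$ and $\psi$ be the characteristic functions of $f$ and $g$. Both are $C^2$. Put $k_u(t)=e^{\mathrm iut}f(t)$. Take Fourier transforms in (5) and eliminate $\widehat{\nu_c}(u)$. For every $u$,

$$
\psi(u)\,(tk_u)\star\gamma_1+\psi(u)\,k_u\star\gamma_0+\mathrm i\psi'(u)\,k_u\star\sigma=0.
$$

Three values of $u$ give a $3\times3$ linear system for $(\gamma_1,\gamma_0,\sigma)$ over the commutative convolution algebra $L^1$. By Cramer's rule, its determinant annihilates $\sigma$. By (F1), the Fourier transform of the determinant vanishes at each $\omega\in\Sigma(\sigma)$. Since the three values were arbitrary, the functions

$$
\psi(u)\varphi'(u+\omega),\qquad \psi(u)\varphi(u+\omega),\qquad \psi'(u)\varphi(u+\omega)
$$

of $u$ are linearly dependent.

Choose $\eta>0$ so that $\varphi$, $\psi$, $a=(\log\varphi)''$ and $b=(\log\psi)''$ have no zeros in $(-2\eta,2\eta)$. This is possible because both variances are positive. Divide the linear relation by $\psi(u)\varphi(u+\omega)$ and differentiate. This gives constants $C_\omega\ne0$ with

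$$
a(u+\omega)=C_\omega\,b(u)\qquad\text{for }|u|<\eta,\ \omega\in\Sigma(\sigma)\cap(-\eta,\eta). \tag{8}
$$

**Step 3: the case where $\Sigma(\sigma)$ accumulates at zero.** The spectrum is closed, so it contains zero. By (8), $a=C_0b$ near zero.

It follows that $\log a(u+\omega)-\log a(u)$ is constant in $u$ for a sequence of nonzero $\omega\to0$. The corresponding difference quotients converge to $(\log a)'$ as distributions, so $(\log a)'$ is constant. Since $a(-u)=\overline{a(u)}$, we obtain

$$
a(u)=-(\operatorname{Var}f)\,e^{\mathrm ihu}
$$

near zero, for some real $h$.

If $h\ne0$, then $\varphi$ agrees near zero with the characteristic function of a shifted, scaled Poisson law. If $h=0$, it agrees near zero with a Gaussian characteristic function. Both laws are determined by their moments. Since $f$ is a density, $h=0$ and $f$ is Gaussian. Then $b$ is constant near zero, so $g$ is Gaussian too.

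Let $t_0$ be the mean of $f$. Taking Laplace transforms in $g*\nu_c\le f(t)\,dt$ gives

$$
\int e^{\theta(u-t_0)}\nu_c(du)\le e^{(\operatorname{Var}f-\operatorname{Var}g)\theta^2/2}\qquad\text{for all real }\theta.
$$

If $\operatorname{Var}g>\operatorname{Var}f$, this forces $\nu_c=0$. If the variances are equal, it forces $\nu_c$ to be concentrated at $t_0$. In either case (5) makes $\sigma$ constant. Hence $\operatorname{Var}g<\operatorname{Var}f$.

**Step 4: the other case is impossible.** Suppose that $\Sigma(\sigma)$ has no nonzero point in some neighborhood of zero. Choose a real even Schwartz function $\rho$ such that $\widehat\rho$ is supported in that neighborhood and equals one near zero. By (F2), $\rho\star\sigma$ is a constant $\bar\sigma$.

Define $k$ by $\widehat k(\omega)=(\widehat\rho(\omega)-1)/\omega^2$. Both $\widehat k$ and its second derivative are integrable, so $k\in L^1$. With $H=k\star\sigma$, we have

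$$
\sigma=\bar\sigma+H'',\qquad H\text{ bounded}.
$$

Since $H$ and $H''$ are bounded, so is $H'$. Also $\bar\sigma>0$, since otherwise $H$ would be bounded and convex, making $\sigma$ constant.

Write $\operatorname{Av}_T$ for the average over $c\in[0,T]$. For each $t$, we have $\operatorname{Av}_T\sigma(t+c)\to\bar\sigma$. By (6), $\gamma_1(y)-\sigma(y)\to0$ as $y\to\infty$, so also $\operatorname{Av}_T\gamma_1(t+c)\to\bar\sigma$.

Let $t_0$ be the mean of $f$, and put $\tau=\operatorname{Var}g$. Integrating the second identity in (5) against $t-t_0$ gives

$$
\int(t-t_0)f(t)\big[t\gamma_1(t+c)+\gamma_0(t+c)\big]\,dt=\tau|\nu_c|=\tau\int f(t)\sigma(t+c)\,dt.
$$

Apply $\operatorname{Av}_T$ and let $T\to\infty$. The $\gamma_0$ term vanishes in the limit. Indeed, $\int(t-t_0)f=0$, and $\operatorname{Av}_T\gamma_0(t+c)-\operatorname{Av}_T\gamma_0(c)\to0$ boundedly. We obtain $\bar\sigma\operatorname{Var}f=\bar\sigma\tau$, so $\operatorname{Var}f=\tau$.

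Now put $k_0(t)=((t-t_0)^2-\tau)f(t)$, which has integral zero. The first identity in (5) gives

$$
0\le\int(u-t_0)^2\,\nu_c(du)=(k_0\star\sigma)(c)=(k_0\star H)''(c).
$$

Thus $k_0\star H$ is bounded and convex, and hence constant. Every $\nu_c$ is therefore concentrated at $t_0$.

So $f(t)\sigma(t+c)\,dt$ equals $|\nu_c|$ times the translate of $g$ by $t_0$. Averaging over $c$ shows that this translate has density $f$. Then $\sigma(t+c)=|\nu_c|$ for all $t$, contradicting that $\sigma$ is nonconstant. ∎

Call a part *exposed* if it is involved in some vector of $R$ that has at most two nonzero entries.

**Lemma A.3 (Single-Part Identification).** *Assume Condition 4.2-i, and let (2) represent $p$. Suppose that part $i$ is relevant and not exposed, and that $e_i$ is not in the column space of $B$. Then either $E_i$ is constant, or $E_i$ and $f_i$ are both Gaussian with $\operatorname{Var}E_i<\operatorname{Var}f_i$.*

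*Proof.* A relevant part that is not exposed requires $n\ge3$. Choose $\xi$ with $\xi^\top B=0$ and $\xi_i\ne0$. Then $\xi\cdot U$ is a constant $c_0$. Conditioning $\xi\cdot E=\xi\cdot X-c_0$ on $X$ gives

$$
\xi_i(G_i-x_is)=-c_0s+\sum_{j\ne i}\xi_j(x_js-G_j)\quad\text{almost everywhere}. \tag{9}
$$

**Step 1: polynomial dependence along fibers.** For each $j\neq i$, there is $v^j\in N$ with $v^j_i=1$ and $v^j_j=0$. Otherwise $e_i$ would lie in $R+\mathbb Re_j$, and part $i$ would be exposed.

All functions in (9) are locally integrable by Lemma A.1, so we may differentiate them as distributions. The derivative $\partial_{v^j}$ annihilates $s$ and $x_js-G_j$. Hence $\prod_{j\ne i}\partial_{v^j}$ annihilates $G_i-x_is$.

Let $v$ be one of the $v^j$. Each $v^j-v$ lies in $N$ and has zero $i$-th entry, so all the $\partial_{v^j}$ act as $\partial_v$ on $G_i-x_is$. Since $\partial_v^2(x_is)=0$, we conclude that

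$$
\partial_v^{\,n}G_i=0.
$$

**Step 2: reduction to one dimension.** Let $\chi$ be a smooth, compactly supported probability density on $e_i^\perp$. Define

$$
\sigma(y)=\int s(ye_i+x')\,\chi(x')\,dx',\qquad
\Gamma(t,y)=\int G_i\big(ye_i+(t-y)v+x'\big)\,\chi(x')\,dx'.
$$

Since part $i$ is relevant, we can choose $\chi$ so that $\sigma$ is not almost everywhere constant. By Step 1,

$$
\Gamma(t,y)=\sum_{k<n}t^k\gamma_k(y)
$$

almost everywhere, with locally integrable $\gamma_k$.

Put $y=t+c$. The argument of $G_i$ then has $i$-th coordinate $t$ and remaining coordinates $x'-cv_{-i}$. At that point, $s$ equals $s((t+c)e_i+x')$, by invariance along $v$. Averaging (4) against $\chi$ therefore gives (5) for almost every $c$, with $f=f_i$ and $g=g_i$.

We need two bounds.

First, Lemma A.1 gives $\int_0^1|\Gamma(t,t+c)|\,dt\le C$ for almost every $c$. Integrate over $c\in[y_0-1,y_0+1]$ and use the equivalence of norms on polynomials of degree less than $n$. This gives

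$$
\sup_{y_0}\int_{y_0}^{y_0+1}|\gamma_k(y)|\,dy<\infty.
$$

Second, for $|c|\le1$ and $x'$ in the support of $\chi$, all coordinates other than the $i$-th stay in a fixed compact set. Average (9) against $\chi$, integrating each $G_j$ first in its own coordinate $x_j$. By Lemma A.1,

$$
\Gamma(t,t+c)-t\sigma(t+c)
$$

is essentially bounded on $\mathbb R\times[-1,1]$.

Finally, average $\sigma$, $\gamma_k$ and $\nu_c$ over small shifts of $c$, using a smooth probability density supported in $[-1,1]$. If that density is narrow enough, $\sigma$ remains nonconstant. The first bound makes the new $\gamma_k$ bounded and continuous. Identity (5) now holds for every $c$, and the second bound gives (6). If $E_i$ is not constant, Lemma A.2 applies. ∎

*Proof of Theorem 4.3.*

**(a)** Let $\xi^\top B=0$. We must show that $\xi_J=0$, so suppose otherwise.

By item ii, no part is exposed. Lemma A.3 shows that, for each $i\in J$ with $\xi_i\ne0$, $E_i$ is centered Gaussian with some variance $\tau_i\ge0$. If $\tau_i>0$, then $f_i$ is Gaussian with variance $\varsigma_i>\tau_i$.

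For $j\notin J$, both $X_j$ and $E_j$ are independent of $X_J$. Conditioning $\xi\cdot X-c_0=\xi\cdot E$ on $X_J$ gives, for a constant $c_1$,

$$
\xi_J\cdot X_J-c_1=\sum_{i\in J}\xi_i\,\mathbb E[E_i\mid X_J].
$$

Let $p_J$ be the density of $X_J$. For the indices that contribute to this sum, Gaussian integration by parts gives $p_J\,\mathbb E[E_i\mid X_J]=-\tau_i\partial_ip_J$ as distributions. Put $w_i=\xi_i\tau_i$ at these indices and $w_i=0$ elsewhere. Then

$$
\partial_wp_J=-(\xi_J\cdot x_J-c_1)\,p_J.
$$

Since $\xi_J\ne0$ and $p_J$ is a density, $w\ne0$. Solving along $w$ gives

$$
p_J(x+tw)=p_J(x)\exp\!\big(-t(\xi_J\cdot x_J-c_1)-t^2\,\xi\cdot w/2\big).
$$

The vector $w$ involves only Gaussian parts. Dividing by $\prod_{i\in J}f_i$ shows that $s$ is a Gaussian bump along $w$, with

$$
\kappa=\sum_{i:\,w_i\ne0}\xi_i^2\tau_i\,(1-\tau_i/\varsigma_i)>0.
$$

This contradicts item iii. Hence the column space of $B$ contains $e_i$ for every $i\in J$.

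**(b)** We show that the laws of width at most $m$ form a weakly closed set. Suppose that $U^{(k)}+E^{(k)}$ converges in law. By (F3), we can translate the $E_i^{(k)}$ so that each is tight, absorbing the translations into $U^{(k)}$. Then $U^{(k)}$ is tight too.

Pass to a subsequence along which all these laws converge, and along which $m$-dimensional subspaces containing the column spaces of $B^{(k)}$ converge. The limit of $U^{(k)}$ lies in a translate of the limiting subspace. The limit law therefore has a representation (2) of width $m$.

Uniform convergence on half-spaces implies weak convergence, by the Cramér–Wold theorem. If (b) failed, $p$ would have width less than $|J|$, contradicting (a).

**(c)** Take all parts non-Gaussian, so that item iii holds. If $R$ contains some $e_i$, let $s$ be a nonconstant function of $x_i$. Then $|J|=1$ and the width is zero. Otherwise $R$ contains a vector with exactly two nonzero entries. After rescaling those two parts, (3) gives $|J|=2$ and width at most one. ∎

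**Lemma A.4 (Graphical Form of Connectivity).** *Fix the support of $A$. For almost every choice of its nonzero entries, Condition 4.2-ii holds exactly when every nonempty set $T$ of rows involves at least $|T|+2$ parts.*

*Proof.* A generic matrix has full row rank when its support satisfies Hall's matching condition.

If the stated inequality holds, Hall's condition survives the deletion of any two columns. No nonzero combination of rows can then be supported on two columns.

Conversely, take an inclusion-minimal violating set $T$. Its proper nonempty subsets have surplus at least two, and no row is zero, so $T$ satisfies Hall's condition. Its rows generically span a space of dimension $|T|$ inside at most $|T|+1$ coordinates. Such a space contains a nonzero vector with at most two nonzero entries. ∎

### A.2 Proof for Theorem 4.4

Let $r=s/\hat s$, rescaled to be at most one. The competitor's law before selection has density proportional to $r\prod_if_i$. It is thus both a selection law (1) and a top-down law (2).

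The functions $\log s$, $\log\hat s$ and $\log r$ are bounded. By (F2), the spectrum of $\log s$ spans $R$. Let $\hat R$ and $V$ be the spans of the spectra of $\log\hat s$ and $\log r$. Then $\dim\hat R\le\hat d\le d-m$ and $V\subseteq R+\hat R$. After a change on a null set, $r$ is invariant under $V^\perp$. Its relevant parts are exactly those involved in $V$.

**Step 1: a dimension bound.** Put $t=\dim(V\cap R)$ and $c=\dim(\hat R\cap R)$. Since $\log s$ equals $\log r+\log\hat s$ up to a constant, its spectrum lies in $(V\cup\hat R)\cap R$. Hence $d\le t+c$. Also $V/(V\cap R)$ embeds in $(R+\hat R)/R$. Therefore

$$
\dim V\le t+(d-m)-c\le2t-m. \tag{10}
$$

**Step 2: counting relevant parts.** Apply Lemma A.3 to $r$, with $V$ in place of $R$. No $f_i$ is Gaussian, so every part involved in $V$ belongs to one of three groups.

- It is exposed with respect to $V$. There are at most $2\dim V$ such parts, because the span of the vectors with at most two nonzero entries has a basis of such vectors.
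- Its coordinate vector lies in the column space of $B$. There are at most $m$ such parts.
- Its noise $E_i$ is constant. There are at most $m$ such parts, because their joint law has a density and is supported on an affine space of dimension at most $m$.

By (10), $V$ involves at most $2(2t-m)+2m=4t$ parts. If $t\ge1$, its subspace $V\cap R$ already involves more than $4t$ parts. Hence $t=0$.

Now (10) gives $m=0$ and $V=0$, so $r$ is constant. Thus $\hat s\propto s$, and the laws before selection agree. The row space of $\hat A$ contains $R$, and $\hat d\le d$, so it equals $R$.

**Step 3: component-wise identification.** This is the usual sparsest-basis argument (compare Anandkumar et al., 2013). Write $\hat A=TA$ with $T$ invertible. Permute its rows so that the diagonal of $T$ has no zero.

If row $j$ of $T$ has a second nonzero entry, then row $j$ of $\hat A$ involves the pure parts of two true read-outs. By assumption, these outnumber all the parts of read-out $j$. Any row of $T$ without a second nonzero entry leaves the count unchanged. The bound on the number of nonzero entries of $\hat A$ therefore forces $T$ to be diagonal. ∎

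### A.3 Proof for Theorem 4.5

Suppose that $X=\sum_kb_kS_k$ has density $p$. Let $\beta_l^-<0<\beta_l^+$ be the limiting slopes of $-\log f_l$ at $-\infty$ and $+\infty$. Fix $i\ne j$.

**Step 1: a tilt that makes two parts independent.** By the four-part condition, $N$ projects onto any three coordinates. We can therefore choose $v\in N$ with $v_i=v_j=0$ and all other entries nonzero.

Put $\theta_i=\theta_j=0$ and $\theta_l=\beta_l^{\operatorname{sign}v_l}$ for $l\ne i,j$. Write $x'$ for the coordinates other than $i,j$, and define

$$
H(x')=\prod_{l\ne i,j}f_l(x_l)e^{\theta_lx_l}.
$$

By convexity, $H$ does not decrease when each $x_l$ moves in the direction $\operatorname{sign}v_l$.

For $0<\epsilon<1$, reweight $p$ by $e^{(1-\epsilon)\theta\cdot x}$. The result is integrable. The new density of $y=(x_i,x_j)$ is proportional to $f_i(x_i)f_j(x_j)I_\epsilon(y)$, where

$$
I_\epsilon(y)=\int s(y,x')\,H(x')\,e^{-\epsilon\theta\cdot x'}\,dx'.
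$$

There are $u^\pm\in N$ with $(u_i^\pm,u_j^\pm)=y$ and $|u^\pm|\le C|y|$, whose other entries have the weak signs of $\pm v$. To obtain them, lift $y$ linearly to $N$ and add $\pm C'|y|v$ for a large constant $C'$.

Translate the integration variable by these vectors. The invariance of $s$ and the monotonicity of $H$ give

$$
e^{-C\epsilon|y|}\le I_\epsilon(y)/I_\epsilon(0)\le e^{C\epsilon|y|}.
$$

Since $f_i$ and $f_j$ decay exponentially, the reweighted law of $(X_i,X_j)$ converges to $f_i\otimes f_j$ as $\epsilon\to0$, together with its second moments.

**Step 2: consequences for the sources.** Under this reweighting, the $S_k$ remain independent. The law of $S_k$ is tilted by $e^{(1-\epsilon)\lambda_kS_k}$, where $\lambda_k=b_k\cdot\theta$.

If $(b_{ki},b_{kj})\ne0$, its tilted variance stays bounded as $\epsilon\to0$. This variance is the second derivative of its log-Laplace transform, so that transform stays bounded as well. Fatou's lemma gives $\mathbb Ee^{\lambda_kS_k}<\infty$. By dominated convergence, the tilted laws converge to the law tilted by $e^{\lambda_kS_k}$.

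Thus $f_i\otimes f_j$ is the law of $\sum_k(b_{ki},b_{kj})\widetilde S_k$, where the $\widetilde S_k$ are independent exponential tilts of these sources. By (F4), $\widetilde S_k$ is Gaussian or constant whenever $b_{ki}b_{kj}\ne0$. Tilting a Gaussian preserves its variance, so $S_k$ is Gaussian or constant with the same variance. Consequently $\operatorname{Cov}(X_i,X_j)=0$ under $p$.

This holds for every pair. Hence $X$ is the sum of a Gaussian vector with diagonal covariance and independent sources along the coordinate axes. Its coordinates are therefore independent.

The tilt in Step 1 then leaves the law of $X_i$ unchanged, so that law has density $f_i$. It follows that $p=\prod_if_i$ and that $s$ is almost everywhere constant. This contradicts $J\ne\emptyset$. ∎
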